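\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ah}{{\widehat\alpha}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of Consistency for the\\ Fixed-Bandwidth Kernel Density Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cruz Cort\'es and Scott showed that a kernel density estimator with fitted, signed weights is consistent even though its bandwidth never shrinks. We give a one-page proof, in which the Fourier representation of the kernel controls both the estimation error and the approximation error. It uses no concentration inequality, covering estimate, reproducing kernel Hilbert space or universality theorem. It also proves more: the density need not be continuous, a logarithm disappears from the condition on the weights, and the mean integrated squared error tends to zero.
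\end{abstract}

\section{Introduction}

From independent observations $X_1,\dots,X_n$ with density $f$, a weighted kernel density estimator (KDE) forms
\[
f_\alpha=\sum_{i=1}^n\alpha_i\,k(\cdot,Z_i).
\]
The classical choice is $Z_i=X_i$ and $\alpha_i=1/n$, and then the bandwidth of $k$ must shrink for the bias to vanish. Cruz Cort\'es and Scott \cite{CS} instead hold $k$ fixed, perturb the centers, and fit $\alpha$ by least squares over an $\ell_1$ ball of radius $R_n$. Their main theorem \cite[Theorem~1]{CS} concerns radial positive definite kernels and continuous, square-integrable $f$. It says that the $L^2$ error tends to zero in probability when $R_n\to\infty$ and $R_n^2\log n/n\to0$.

Their proof has five lemmas. The estimation error is bounded by conditioning on each center, applying Hoeffding's inequality and taking a union bound. For the approximation error, $f$ is first replaced by an element of the reproducing kernel Hilbert space (RKHS), using a density theorem from \cite{SHST}. That element is replaced by a finite kernel sum, whose centers are then moved to nearby sample points by means of a Lipschitz bound and a covering estimate.

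We work from a single formula,
\begin{equation}\label{eq:fourier}
k(x,z)=\int_{\R^d}e^{\ii\omega\cdot(x-z)}\,d\Lambda(\omega),\qquad \Lambda\text{ a finite positive measure.}
\end{equation}
The center $z$ enters only through a factor of modulus one. The variance of a sample mean therefore bounds the estimation error at all centers at once, however they depend on the data. The same formula shows that a function orthogonal to every $k(\cdot,z)$ has zero Fourier transform. So the kernels at the sample centers already span a dense subspace, and no approximant has to be constructed.

Section~\ref{sec:fbkde} recalls the estimator and Section~\ref{sec:related} credits the ingredients. Section~\ref{sec:results} states the results and makes precise which radial kernels are admissible. The whole consistency proof is in Sections~\ref{sec:pf-oracle} and~\ref{sec:pf-cons}. The separate theorems of \cite{CS} on rates are not treated here.

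\section{Fixed bandwidth KDE}\label{sec:fbkde}

Let $f$ be a probability density with respect to a known measure $\mu$ on $\sX\subseteq\R^d$, and let $n\ge2$. The centers are $Z_i=X_i+\Gamma_i$, where $\Gamma_i$ is added noise. The weights range over $A_n=\{\alpha\in\R^n:\norm{\alpha}_1\le R_n\}$. Put
\[
h_i=\int_\sX k(x,Z_i)f(x)\,d\mu(x),\qquad
\widehat h_i=\frac1{n-1}\sum_{j\ne i}k(X_j,Z_i),
\]
and
\[
J_n(\alpha)=\int_\sX f_\alpha^2\,d\mu-2\sum_{i=1}^n\alpha_i\widehat h_i .
\]
The fixed-bandwidth KDE (fbKDE) of \cite{CS} is $f_\ah$, where $\ah$ is any measurable minimizer of $J_n$ over $A_n$.

\section{Related work}\label{sec:related}

The estimator and its consistency are due to \cite{CS}, which contains the only earlier proof that we know. We keep its standard first step, an oracle inequality separating estimation from approximation. An earlier inequality of this kind, for nonnegative weights, is in \cite{KS}.

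The tools we use after that step are classical. Bounding the uniform deviation of a KDE through the empirical characteristic function goes back to Parzen \cite{Parzen}, who used it with shrinking bandwidth. Its Hilbert space counterpart, needed only for Proposition~\ref{prop:general}, is the usual variance bound for kernel mean embeddings; see, e.g., \cite{Gretton}.

Proving density by taking the Fourier transform of an annihilator, with analyticity in the compact case, is standard in the theory of universal kernels \cite{MXZ,SFL}. The computation that opens our proof of Lemma~\ref{lem:dense} appears, for instance, in \cite[Lemma~3.1]{WZ}. For Gaussian mixtures that lemma is known \cite[Corollary~4.9]{SHST}, and we prove it rather than quote it. Our contribution is to observe that these two short computations, with the almost sure density of the centers, give the entire theorem.

\section{Theoretical Properties of the fbKDE}\label{sec:results}

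\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\norm{\cdot}_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the real space $L^2=L^2_\mu(\sX)$. A kernel is symmetric positive definite (SPD) on a set if all its Gram matrices on that set are symmetric and positive semidefinite. Set $k_z=k(\cdot,z)$ and
\[
V=\overline{\operatorname{span}}\{k_z:z\in\sX\}\subseteq L^2,\qquad
a_n=\min_{\alpha\in A_n}\norm{f-f_\alpha}_2^2 .
\]
The condition $\supp f_Z\supseteq\sX$ means that $Z_1$ lies with positive probability in each open ball meeting $\sX$. The assumptions are as follows, and A0 is always in force.

\paragraph{A0}
Either $\sX$ is compact and $\mu$ is Lebesgue measure on it, or $\sX=\R^d$ and $\mu$ is a finite Borel measure.

\paragraph{A1}
The $X_i$ are iid with density $f$, the $\Gamma_i$ are iid with a fixed density $f_\Gamma$, and the two sequences are independent.

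\paragraph{A2}
The kernel is $k(x,z)=g(|x-z|)$, with $g$ continuous and strictly monotone on $[0,\infty)$ and $g(0)=C_k$. It is radial SPD in at least one of two senses:
\begin{itemize}
\item[(a)] $g(r)=\int_{[0,\infty)}e^{-tr^2}d\nu(t)$ for a finite positive measure $\nu$;
\item[(b)] $k$ is SPD on $\R^d$, and $\sX$ is compact.
\end{itemize}

Condition (a) is equivalent to being SPD in every dimension \cite{Schoenberg}. This is what ``radial kernel'' means in \cite{SHST}, so (a) contains the kernels to which the proof in \cite{CS} applies. Case (b) is an addition. The wording of \cite{CS} can also be read as asking only that $k$ be SPD on $\sX$; Section~\ref{sec:general} settles that reading.

In both cases \eqref{eq:fourier} holds with $\Lambda(\R^d)=C_k$. In case (a), take the Gaussian mixture $\Lambda=\int N(0,2tI)\,d\nu(t)$. In case (b), use Bochner's theorem: every continuous positive definite function on $\R^d$ is the Fourier transform of a finite positive measure \cite[Theorem~6.6]{Wendland}.

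The first lemma is an oracle inequality in expectation.

\begin{lemma}\label{lem:oracle}
Assume A1, A2 and $f\in L^2$. Then
\[
\E\norm{f-f_\ah}_2^2\le \E a_n+\frac{12\,C_kR_n}{\sqrt n}.
\]
\end{lemma}

\subsection{Consistency of $f_\ah$}

\begin{thm}\label{thm:main}
Assume A1 and A2, with $f\in L^2$ and $\supp f_Z\supseteq\sX$. If $R_n\to\infty$ and $R_n^2/n\to0$, then
\[
\E\norm{f-f_\ah}_2^2\to0 .
\]
In particular, $\mathbb P\big(\norm{f-f_\ah}_2^2>\epsilon\big)\to0$ for every $\epsilon>0$.
\end{thm}

Theorem~1 of \cite{CS} is the last assertion, under the further hypotheses that $f$ is continuous, $z\mapsto k_z$ is Lipschitz, and $R_n^2\log n/n\to0$. Given Lemma~\ref{lem:oracle}, the task is to show that $a_n\to0$. Every finite combination of the $k_{Z_i}$ is eventually feasible, so this comes down to the following fact.

\begin{lemma}\label{lem:dense}
Under A2, $V=L^2$.
\end{lemma}

\subsection{Kernels that are SPD only on $\sX$}\label{sec:general}

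This subsection is not needed for Theorem~\ref{thm:main}. It shows that nothing true is lost under the broadest reading of the kernel assumption in \cite{CS}, which is the following.

\paragraph{A2$'$}
The kernel $k(x,z)=g(|x-z|)$ is SPD on $\sX$, with $g$ strictly monotone and $g(0)=C_k$. The map $z\mapsto k_z$ is Lipschitz from $\sX$ to $L^2$, and the centers lie in $\sX$.

\begin{prop}\label{prop:general}
If A2 is replaced by A2$'$ in the hypotheses of Theorem~\ref{thm:main}, then $\norm{f-f_\ah}_2^2\to\dist(f,V)^2$ in mean. Thus the fbKDE is consistent exactly when $f\in V$.
\end{prop}

The condition $f\in V$ can fail under A2$'$, in either case of A0. So the consistency theorem is false under this reading, and a qualification such as (a) or (b) is necessary.

\begin{example}\label{ex:cos}
Take $\sX=[0,1]$ and $k(x,z)=\cos(x-z)$. Let $f$ be the symmetric triangular density on $[\frac14,\frac34]$, and let $\Gamma_i$ be uniform on $[-\frac14,\frac14]$. Then A2$'$ holds and $\supp f_Z=\sX$, but $f\notin V=\operatorname{span}\{\cos,\sin\}$.
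\end{example}

\begin{example}\label{ex:band}
Take $\sX=\R$, Gaussian $\Gamma_i$, and
\[
d\mu=\frac{1-\cos x}{\pi x^2}\,dx,\qquad f(x)=1+\cos2x,\qquad g(r)=\int_{-1}^1(1-|\omega|)^2e^{\ii\omega r}\,d\omega .
\]
Then A2$'$ holds and $\dist(f,V)^2\ge\frac12$, as checked in Section~\ref{sec:pf-general}.
\end{example}

\section{Conclusion}

Consistency of the fbKDE follows from the variance of a sample mean and the uniqueness of Fourier transforms. The proof uses independence for just two purposes. One is to make the centers dense. The other is to give the empirical characteristic function a variance of order $1/n$, uniformly in the frequency. Theorem~\ref{thm:main} therefore holds, with the same proof, for any stationary ergodic sequence $(X_i,\Gamma_i)$ satisfying this variance bound. This gives a partial answer to the question about dependent data raised in \cite{CS}.

\section{Proofs}

\subsection{Oracle Inequality}\label{sec:pf-oracle}

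\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Let $\Delta_n=\max_i|\widehat h_i-h_i|$. Expanding the square gives
\[
\norm{f-f_\alpha}_2^2=\norm f_2^2+J_n(\alpha)+2\sum_{i=1}^n\alpha_i(\widehat h_i-h_i).
\]
On $A_n$ the last term has absolute value at most $2R_n\Delta_n$. Since $\ah$ minimizes $J_n$,
\begin{equation}\label{eq:basic}
\norm{f-f_\ah}_2^2\le a_n+4R_n\Delta_n .
\end{equation}
Let $\varphi_n(\omega)=\frac1n\sum_je^{\ii\omega\cdot X_j}$ and $D_n=\int|\varphi_n-\E\varphi_n|\,d\Lambda$. Each $\varphi_n(\omega)$ has variance at most $1/n$. Hence \eqref{eq:fourier} and Fubini's theorem give
\begin{equation}\label{eq:uniform}
\Big|\frac1n\sum_{j=1}^nk(X_j,z)-\E k(X_1,z)\Big|\le D_n\quad\text{for all }z,
\qquad \E D_n\le\frac{C_k}{\sqrt n}.
\end{equation}
At $z=Z_i$, the function $z\mapsto\E k(X_1,z)$ takes the value $h_i$, and the sample average differs from $\widehat h_i$ by $|k(X_i,Z_i)-\widehat h_i|/n\le2C_k/n$. Thus $\Delta_n\le D_n+2C_k/n$, and $\E\Delta_n\le3C_k/\sqrt n$. Now take expectations in \eqref{eq:basic}.
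\end{proof}

\subsection{Consistency of $f_\ah$}\label{sec:pf-cons}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Let $u\in L^2$ be orthogonal to $V$. As $\mu$ is finite, $u\,d\mu$ is a finite signed measure, with continuous Fourier transform $\widehat u(\omega)=\int_\sX e^{\ii\omega\cdot x}u(x)\,d\mu(x)$. By \eqref{eq:fourier} and Fubini's theorem,
\[
0=\int_\sX\langle u,k_z\rangle\,u(z)\,d\mu(z)=\int|\widehat u|^2\,d\Lambda,
\]
so $\widehat u=0$ on $\supp\Lambda$. It suffices to show that $\widehat u=0$ everywhere, for then $u=0$ in $L^2$ by uniqueness of Fourier transforms.

In case (a), $\nu((0,\infty))>0$ because $g$ is not constant. So $\Lambda$ gives positive mass to every ball, $\supp\Lambda=\R^d$, and we are done.

In case (b), let $W\in\R^d$ have independent coordinates with the density $(1-\cos x)/(\pi x^2)$, whose characteristic function is $(1-|s|)_+$. For $t>0$, \eqref{eq:fourier} gives
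\[
\E\,g(t|W|)=\int\prod_{l=1}^d(1-t|\omega_l|)_+\,d\Lambda(\omega).
\]
The left side is strictly monotone in $t$. Hence $\supp\Lambda$ has nonzero points arbitrarily close to $0$, since otherwise the right side would equal $\Lambda(\{0\})$ for all large $t$. Like $k$, the measure $\Lambda$ is invariant under orthogonal maps. So for each unit vector $\theta$, the zeros of $s\mapsto\widehat u(s\theta)$ accumulate at $0$. This function is entire because $\sX$ is bounded, so it vanishes identically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An open ball meeting $\sX$ almost surely contains some $Z_i$. Applying this to the balls with rational center and radius shows that, almost surely, the closure of $\{Z_1,Z_2,\dots\}$ contains $\sX$. The map $z\mapsto k_z$ is continuous into $L^2$ by bounded convergence, so the closed span of the $k_{Z_i}$ then contains $V$.

Any finite combination $\sum_{i\le N}\beta_ik_{Z_i}$ equals $f_\alpha$ for some $\alpha\in A_n$ as soon as $n\ge N$ and $R_n\ge\norm\beta_1$. Therefore $\limsup a_n\le\dist(f,V)^2$ almost surely. Also $a_n\le\norm f_2^2$, since $0\in A_n$. The reverse Fatou lemma and Lemma~\ref{lem:oracle} yield
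\begin{equation}\label{eq:limit}
\limsup_{n\to\infty}\E\norm{f-f_\ah}_2^2\le\dist(f,V)^2 .
\end{equation}
The right side is zero by Lemma~\ref{lem:dense}. Markov's inequality gives convergence in probability.
\end{proof}

\subsection{Kernels that are SPD only on $\sX$}\label{sec:pf-general}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Since $f_\ah\in V$, we have $\norm{f-f_\ah}_2^2\ge\dist(f,V)^2$, so it is enough to prove \eqref{eq:limit}. Its derivation used three properties of the kernel: $|k|\le C_k$, continuity of $z\mapsto k_z$, and \eqref{eq:uniform}. The first two hold under A2$'$.

For the third, let $\sH$ be the RKHS of $k$. As $g$ is monotone, $k$ is Borel. So every $v\in\sH$ is Borel, and $|v|\le C_k^{1/2}\norm v_\sH$. By the Riesz representation theorem there is $m\in\sH$ with $\langle m,v\rangle_\sH=\E v(X_1)$ for all $v\in\sH$. Put $\xi_j=k_{X_j}-m$. Then $\E\norm{\xi_j}_\sH^2=C_k-\norm m_\sH^2\le C_k$, and independence gives $\E\langle\xi_i,\xi_j\rangle_\sH=0$ for $i\ne j$. The deviation in \eqref{eq:uniform} equals $\langle\frac1n\sum_j\xi_j,k_z\rangle_\sH$. By Cauchy--Schwarz, \eqref{eq:uniform} holds for $z\in\sX$ with $D_n=C_k^{1/2}\norm{\frac1n\sum_j\xi_j}_\sH$.
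\end{proof}

\begin{proof}[Verification of Example~\ref{ex:band}]
The integral defining $g$ shows that $k$ is SPD and Lipschitz. For $r>0$ we have $g(r)=4(r-\sin r)/r^3$, so
\[
g'(r)=-\frac{4(2+\cos r)}{r^4}\,q(r),\qquad q(r)=r-\frac{3\sin r}{2+\cos r}.
\]
Here $q(0)=0$ and $q'(r)=(1-\cos r)^2/(2+\cos r)^2$, so $g$ is strictly decreasing.

The measure $\mu$ has characteristic function $(1-|\omega|)_+$. Hence $\int f\,d\mu=1$, and $u(x)=\cos2x$ satisfies $\widehat u=0$ on $[-1,1]$, which gives $u\perp V$. Finally $\langle f,u\rangle=\norm u_2^2=\frac12$, so $\dist(f,V)^2\ge\langle f,u\rangle^2/\norm u_2^2=\frac12$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{CS} E.~Cruz Cort\'es and C.~Scott, ``Consistent kernel density estimation with non-vanishing bandwidth,'' arXiv:1705.08921, 2017.

\bibitem{SHST} C.~Scovel, D.~Hush, I.~Steinwart, and J.~Theiler, ``Radial kernels and their reproducing kernel Hilbert spaces,'' \emph{J. Complexity}, vol.~26, pp.~641--660, 2010.

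\bibitem{KS} J.~Kim and C.~Scott, ``$L_2$ kernel classification,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~32, pp.~1822--1831, 2010.

\bibitem{Parzen} E.~Parzen, ``On estimation of a probability density function and mode,'' \emph{Ann. Math. Statist.}, vol.~33, pp.~1065--1076, 1962.

\bibitem{Gretton} A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf, and A.~Smola, ``A kernel two-sample test,'' \emph{J. Mach. Learn. Res.}, vol.~13, pp.~723--773, 2012.

\bibitem{MXZ} C.~A. Micchelli, Y.~Xu, and H.~Zhang, ``Universal kernels,'' \emph{J. Mach. Learn. Res.}, vol.~7, pp.~2651--2667, 2006.

\bibitem{SFL} B.~K. Sriperumbudur, K.~Fukumizu, and G.~R.~G. Lanckriet, ``Universality, characteristic kernels and RKHS embedding of measures,'' \emph{J. Mach. Learn. Res.}, vol.~12, pp.~2389--2410, 2011.

\bibitem{WZ} B.~Wang and H.~Zhang, ``Universalities of reproducing kernels revisited,'' arXiv:1310.5543, 2013.

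\bibitem{Schoenberg} I.~J. Schoenberg, ``Metric spaces and completely monotone functions,'' \emph{Ann. of Math.}, vol.~39, pp.~811--841, 1938.

\bibitem{Wendland} H.~Wendland, \emph{Scattered Data Approximation}. Cambridge University Press, 2004.

\end{thebibliography}

\end{document}
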